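# Lower complexity bounds for PCA-Net: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

PCA-Net approximates an operator between Hilbert spaces by placing a ReLU network between a linear encoder and a linear decoder. Lanthaler (2023) proved that it suffers from a curse of parametric complexity: for Gaussian inputs, no algebraic rate in the network size holds across the class of $\mathcal C^k$ operators. This note gives a short, self-contained proof of that theorem at full strength. The hard operator is one sum of disjointly supported bumps, with signs chosen by counting. The count uses only calculus and linear algebra, and no theorem on VC dimension, metric entropy or real algebraic geometry is assumed. The same count yields a logarithmic lower bound that was suggested, without proof, in the original paper. A short proof of universal approximation is also included.

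## 1 Introduction

Operator learning aims to approximate a map $\Psi^\dagger:\mathcal X\to\mathcal Y$ between infinite-dimensional spaces using finitely many parameters. PCA-Net (Hesthaven and Ubbiali, 2018; Bhattacharya et al., 2021) does so by reducing both spaces with principal component analysis (PCA) and connecting the reduced spaces with a neural network. Lanthaler (2023) showed that this architecture is universal, but that finite smoothness of $\Psi^\dagger$ guarantees no algebraic rate. The latter result, the *curse of parametric complexity* (Theorem 9 of that paper), is our main subject.

The original proof has several layers. It starts from the $L^p$ lower bound of Achour et al. (2022). That bound combines a packing estimate for Hölder balls, the entropy theorem of Mendelson (2002), and the pseudo-dimension estimates of Bartlett et al. (2019), which in turn rest on a Warren-type theorem. The resulting hard function depends on the network architecture, so a recursive construction adapted from Yarotsky (2017) is used to obtain one function that is hard at every size. Finally, this function is transferred to the Hilbert space.

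Among other work, the closest to ours is Siegel (2023), who proves $L^p$ lower bounds by testing signed bumps on translated grids; see also Maiorov and Ratsaby (1999). This avoids Mendelson's theorem, but it still imports VC bounds, and the target still depends on the network size. Later forms of the curse concern the supremum norm (Lanthaler and Stuart, 2023), or count bits instead of real weights (Lanthaler, 2024). Neither implies the theorem considered here.

This note contains the following results.

- **Curse of parametric complexity.** Theorem 1 is proved directly from a statement about labelling a finite set. Each network size is defeated by a single layer of cubes. Different layers are disjoint, so there is no recursion and no interaction between scales to estimate. Since only a very crude count of networks is needed, we can prove it from scratch.
- **A logarithmic lower bound.** When the covariance eigenvalues decay at most algebraically, the same labelling statement gives the stronger bound anticipated in Lanthaler (2023, Remark 14). This is Theorem 3.
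- **Universal approximation.** The other general theorem of that paper is reproved as Theorem 4. Its two PDE applications are not revisited.

Most of the individual devices are known. Averaging over translates of a grid is taken from Siegel (2023). Listing the polynomials of all computation branches is due to Goldberg and Jerrum (1995), and embedding all small networks in one architecture appears in Yarotsky (2017). Lemma 5 is a weak form of the bound of Warren (1968), and we prove it with a perturbation familiar from the critical point method (Basu et al., 2006). Disjoint bumps of many sizes occur in individual lower bounds for regression (Györfi et al., 2002, Chapter 3). Our contribution is a combination of these devices that is short enough to be proved in full.

### 1.1 Overview

Section 2 defines the architecture. Section 3 states the results and outlines the main argument, and Section 4 concludes. Appendix A contains the entire proof of Theorem 1. The two supplementary theorems are proved in Appendices B and C.

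### 1.2 Notation

The spaces $\mathcal X,\mathcal Y$ are real separable Hilbert spaces. We write $\sigma(t)=\max(t,0)$, and set $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ for $t\le0$. An integer is *dyadic* if it is a power of two. The class $\mathcal C^k$ consists of the $k$ times Fréchet differentiable maps $\mathcal X\to\mathcal Y$ with uniformly bounded $k$-th derivative. The $C^k$ norm is the largest supremum norm of the derivatives of orders $0,\dots,k$. Constants implied by $\lesssim$ and $\gtrsim$ never depend on the PCA-Net.

## 2 PCA-Net methodology

**Neural networks.** A ReLU network is a composition
$$\psi=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_0$$
of affine maps $T_\ell$ between Euclidean spaces, with $\sigma$ acting on each coordinate. Its size, $\operatorname{size}(\psi)$, is the number of non-zero weights and biases. Depth, width and the magnitude of the weights are unrestricted. In the lower bounds we take $\operatorname{size}(\psi)\ge1$, so that their right-hand sides are defined.

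**Encoding and decoding.** A PCA-Net is a map
$$\Psi=\mathcal D_{\mathcal Y}\circ\psi\circ\mathcal E_{\mathcal X}.$$
In the lower bounds, $\mathcal E_{\mathcal X}:\mathcal X\to\mathbb R^{d_{\mathcal X}}$ and $\mathcal D_{\mathcal Y}:\mathbb R^{d_{\mathcal Y}}\to\mathcal Y$ may be any bounded linear maps, with any dimensions $d_{\mathcal X},d_{\mathcal Y}$.

In Theorem 4 they are given by empirical PCA. For samples $u_1,\dots,u_N$, the encoder $\mathcal E_{\mathcal X}$ returns the coordinates along $d_{\mathcal X}$ leading orthonormal eigenvectors of $\frac1N\sum_i u_i\otimes u_i$, and $\mathcal D_{\mathcal X}$ is its adjoint. The maps $\mathcal E_{\mathcal Y},\mathcal D_{\mathcal Y}$ are obtained in the same way from the outputs $\Psi^\dagger(u_i)$.

## 3 Approximation theory

### 3.1 The curse of parametric complexity

The following is Theorem 9 of Lanthaler (2023).

**Theorem 1 (Curse of parametric complexity).** *Suppose that $\dim\mathcal X=\infty$ and $\dim\mathcal Y\ge1$, and let $\mu$ be a non-degenerate Gaussian measure on $\mathcal X$. For every $k\in\mathbb N$ and $\gamma>0$ there are $\Psi^\dagger\in\mathcal C^k$ and $c>0$ such that every PCA-Net satisfies*
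$$\mathbb E_{u\sim\mu}\|\Psi^\dagger(u)-\Psi(u)\|^2\ \ge\ c\,\operatorname{size}(\psi)^{-\gamma}.$$

**Sketch of proof.** All that we need to know about networks is that a large finite set has a labelling which no small network can fit.

**Proposition 2 (Hard labels).** *There is an absolute constant $N_0$ with the following property. If $X\subset\mathbb R^d$ has $N\ge\max(N_0,d^4)$ points, then there is $s:X\to\{\pm1\}$ such that*
$$\sum_{x\in X}\|s(x)\,y-\Psi(Ax)\|^2\ \ge\ \frac N4\,\|y\|^2 \tag{1}$$
*for every $y\in\mathcal Y$, every affine map $A:\mathbb R^d\to\mathcal X$, and every PCA-Net with $\operatorname{size}(\psi)+1\le N^{1/4}$.*

For each large dyadic $n$, cut the slab $(1/n,2/n)\times(0,1)^d$ into $n^d$ cubes of side $1/n$. Put a bump of height $n^{-k-1}$ in each cube, with signs from Proposition 2. Since (1) holds for every affine $A$, it can be averaged both over the position within a cube and over the unused Gaussian coordinates. A network of size below about $n^{d/4}$ then has squared error $\gtrsim n^{-2k-3}$. As $d$ is at our disposal, the theorem follows. The details are in Appendix A.

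### 3.2 A logarithmic lower bound

Let $\lambda_0\ge\lambda_1\ge\dots>0$ be the eigenvalues of the covariance operator of $\mu$. Theorem 1 allows them to decay arbitrarily fast. If they do not, more is true.

**Theorem 3.** *In the setting of Theorem 1, suppose that $\lambda_j\gtrsim(j+1)^{-\alpha}$ for some $\alpha>1$. For every $k\in\mathbb N$ there are $\Psi^\dagger\in\mathcal C^k$ and $c>0$ such that every PCA-Net satisfies*
$$\mathbb E_{u\sim\mu}\|\Psi^\dagger(u)-\Psi(u)\|^2\ \ge\ c\,\big(\log(1+\operatorname{size}(\psi))\big)^{-k(\alpha+3)-3}.$$

The proof, in Appendix B, applies Proposition 2 to $X=\{\pm1\}^d$. Lanthaler and Stuart (2023) and Lanthaler (2024) give bounds of this form in the settings mentioned in the introduction. We know of no earlier proof for mean square error with unrestricted real weights. The exponent is not claimed to be sharp.

### 3.3 Universal approximation

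The following is Theorem 6 of Lanthaler (2023), with the addition that one hidden layer suffices. It is proved in Appendix C.

**Theorem 4 (Universal approximation).** *Let $\mu$ be a probability measure on $\mathcal X$ with finite second moment, let $\Psi^\dagger\in L^2_\mu(\mathcal X;\mathcal Y)$, and let $\epsilon,\delta>0$. There are $d_{\mathcal X},d_{\mathcal Y},N$, and a network $\psi$ with one hidden layer depending on i.i.d. samples $u_1,\dots,u_N\sim\mu$, such that the empirical PCA-Net satisfies*
$$\mathbb E_{u\sim\mu}\|\Psi^\dagger(u)-\Psi(u)\|^2\le\epsilon$$
*with probability at least $1-\delta$.*

## 4 Conclusion

The curse of parametric complexity does not require sharp finite-dimensional approximation theory. It is enough that networks of size $N^{1/4}$ cannot fit random labels on $N$ points. Any positive exponent would serve in place of $1/4$, because the loss is recovered by using more input coordinates. The optimal exponent in Theorem 3 remains to be determined.

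## Appendix A. Curse of parametric complexity

We first deduce Theorem 1 from Proposition 2, and then prove the proposition.

### A.1 Proof of Theorem 1

Fix an integer $d\ge4(2k+3)/\gamma$ and a unit vector $e\in\mathcal Y$. Let $\phi_0,\phi_1,\dots$ be an orthonormal eigenbasis of the covariance operator of $\mu$, and write
$$u=v+J\xi,\qquad \xi=\xi(u)=(\langle u,\phi_j\rangle)_{j=0}^d,\qquad J\xi=\sum_{j=0}^d\xi_j\phi_j .$$
Under $\mu$, the variables $v$ and $\xi$ are independent. The variable $\xi$ is a non-degenerate Gaussian, so its density is at least some $\rho>0$ on $Q=(0,1)^{d+1}$.

**Step 1: (The operator)** Choose $\beta\in C_c^\infty(Q)$ with $\int\beta^2=1$, and a dyadic $n_0\ge2$ with $n_0^d\ge\max(N_0,d^4)$. For each dyadic $n\ge n_0$, let $s_n$ be the labelling of $X_n=\{0,\dots,n-1\}^d$ given by Proposition 2. Define
$$f(\xi)=\sum_{\substack{n\ge n_0\\ n\text{ dyadic}}}n^{-k-1}\sum_{x\in X_n}s_n(x)\,\beta\big(n\xi-(1,x)\big),\qquad \Psi^\dagger(u)=f(\xi(u))\,e .$$
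The bump indexed by $(n,x)$ is supported in the cube $Q_{n,x}=((1,x)+Q)/n\subset Q$. These cubes are pairwise disjoint: for fixed $n$ they are cells of a grid, and their first coordinate lies in $(1/n,2/n)$. The $n$-th term of the series therefore has $C^k$ norm $O(1/n)$. This is summable over dyadic $n$, so $\Psi^\dagger\in\mathcal C^k$.

**Step 2: (The error)** Given a PCA-Net, let $n\ge n_0$ be the least dyadic integer with $n^{d/4}\ge\operatorname{size}(\psi)+1$. By minimality, $n\le n_0\,(2\operatorname{size}(\psi))^{4/d}$.

For fixed $v$ and $t\in Q$, the map
$$A_{v,t}\,x=v+J\,\frac{(1,x)+t}{n}$$
is affine in $x$, and disjointness of the cubes gives
$$\Psi^\dagger(A_{v,t}\,x)=s_n(x)\,n^{-k-1}\beta(t)\,e\qquad(x\in X_n).$$
Restrict the expectation to $\xi\in\bigcup_{x}Q_{n,x}$, change variables in each cube, and apply (1) with $y=n^{-k-1}\beta(t)e$:
$$
\begin{aligned}
\mathbb E_{u\sim\mu}\|\Psi^\dagger(u)-\Psi(u)\|^2
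&\ge\frac{\rho}{n^{d+1}}\;\mathbb E_v\int_Q\sum_{x\in X_n}\big\|\Psi^\dagger(A_{v,t}\,x)-\Psi(A_{v,t}\,x)\big\|^2\,dt\\
&\ge\frac{\rho}{n^{d+1}}\cdot\frac{n^d}{4}\cdot n^{-2k-2}
=\frac\rho4\,n^{-2k-3}.
\end{aligned}
$$
The last quantity is $\gtrsim\operatorname{size}(\psi)^{-4(2k+3)/d}\ge\operatorname{size}(\psi)^{-\gamma}$. ∎

### A.2 Proof of Proposition 2

We need one fact about polynomials.

**Lemma 5.** *Let $P_1,\dots,P_m$ be real polynomials on $\mathbb R^p$ whose degrees sum to at most $D$, where $D\in\mathbb N$ and constants have degree $0$. Then the pattern $(\operatorname{sgn}P_i(\theta))_{i=1}^m$ takes at most $(2D+1)^p$ values as $\theta$ ranges over $\mathbb R^p$.*

**Proof.** Choose one witness $\theta$ for each pattern. Subtracting a small positive constant from every $P_i$ preserves the patterns at the witnesses and ensures that no $P_i$ vanishes there. Having done so, take $\varepsilon>0$ so small that
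$$F(\theta)=\prod_{i=1}^mP_i(\theta)^2-\varepsilon\sum_{j=1}^p\theta_j^{2D+2}$$
is positive at every witness.

Let $\tau$ be the pattern of a witness. Since $F(\theta)\to-\infty$ as $|\theta|\to\infty$, it attains a maximum on the closed set $\{\theta:\tau_iP_i(\theta)\ge0\text{ for all }i\}$. This maximum is positive, so no $P_i$ vanishes at the maximizer. The maximizer is thus an interior point, hence a critical point of $F$, and it has pattern $\tau$. We obtain a finite set $Z$ of distinct critical points, one for each witness.

On $Z$, the equation $\partial_jF=0$ expresses $\theta_j^{2D+1}$ as a polynomial of smaller total degree. By repeated substitution, every polynomial agrees on $Z$ with a linear combination of the $(2D+1)^p$ monomials whose exponents are all at most $2D$. Every function on a finite set is the restriction of a polynomial, so these monomials span $\mathbb R^Z$. Hence $|Z|\le(2D+1)^p$. ∎

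**Proof of Proposition 2.** Put $W=\lfloor N^{1/4}\rfloor$, so that $W\ge d$. Consider all functions $g(x)=\langle\Psi(Ax),y\rangle$ with $\Psi,A,y$ as in the statement.

**Step 1: (One family contains every $g$)** Delete the hidden neurons whose incoming weights and bias are all zero, since they output zero. At most $\operatorname{size}(\psi)\le W-1$ hidden neurons remain. List their pre-activations layer by layer, pad the list with zeros, and put $g$ last. Then $g=z_W$, where
$$z_j(x)=a_j\cdot x+b_j+\sum_{i<j}c_{ji}\,\sigma(z_i(x)),\qquad j=1,\dots,W. \tag{2}$$
The maps $A,\mathcal E_{\mathcal X},\mathcal D_{\mathcal Y}$ and the vector $y$ have been absorbed into the coefficients. These form a vector $\theta=(a,b,c)\in\mathbb R^p$, with $p=\sum_{j=1}^W(d+j)\le2W^2$.

**Step 2: (The family has few sign patterns)** For $\omega\in\{0,1\}^W$, define $z_j^\omega(x)$ by the recursion (2), with $\omega_iz_i^\omega(x)$ in place of $\sigma(z_i(x))$. For $x\in X$, this gives $NW2^W$ polynomials in $\theta$, each of degree at most $W$.

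If $\omega_i=\mathbf 1\{z_i(x)>0\}$ for all $i<j$, then $z_j(x)=z_j^\omega(x)$. The signs of these polynomials therefore determine, one after another, the signs of $z_1(x),\dots,z_W(x)$ for every $x\in X$. By Lemma 5 with $D=NW^22^W$, the number of possible vectors $(\operatorname{sgn}g(x))_{x\in X}$ is at most
$$\big(2NW^22^W+1\big)^{2W^2}\le\exp(CN^{3/4}),$$
with an absolute constant $C$.

**Step 3: (Random labels are far from every pattern)** Choose $s$ uniformly from $\{\pm1\}^X$. The number $M$ of points at which $s$ differs from a fixed sign vector satisfies $\mathbb E\,2^{-M}=(3/4)^N$. By Markov's inequality,
$$\operatorname{Prob}[M\le N/4]\le2^{N/4}(3/4)^N\le0.9^N.$$
Take $N_0$ so that $\exp(CN^{3/4})\,0.9^N<1$ for all $N\ge N_0$. By the union bound, there is one $s$ which, for every $g$, differs from $\operatorname{sgn}g$ at more than $N/4$ points. At each such point $s(x)g(x)\le0$, and so
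$$\|s(x)y-\Psi(Ax)\|^2\ge\|y\|^2-2s(x)g(x)\ge\|y\|^2.$$
Summing over these points gives (1). ∎

This completes the proof of Theorem 1.

## Appendix B. Proof of Theorem 3

Let $\bar u$ be the mean of $\mu$, and let $\phi_j$ be the eigenvector belonging to $\lambda_j$. The coordinates $\zeta_j=\lambda_j^{-1/2}\langle u-\bar u,\phi_j\rangle$ are independent standard Gaussians. Fix a unit vector $e\in\mathcal Y$ and a non-zero $\eta\in C_c^\infty((1,2))$. Fix also a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes near $0$ and equals $1$ outside $(-1,1)$. Implied constants below are independent of $d$.

**Step 1: (The operator)** For all dyadic $d$ beyond some $d_0\ge2$, Proposition 2 gives a labelling $s_d$ of $\{\pm1\}^d$. Set
$$H_d(t_0,\dots,t_d)=\eta(t_0)\,s_d(\operatorname{sgn}t_1,\dots,\operatorname{sgn}t_d)\prod_{j=1}^d\chi(t_j).$$
This function is smooth, because $\chi$ vanishes near the jumps. A partial derivative of order $r\le k$ affects at most $k$ factors, so it is bounded independently of $d$. By Cauchy–Schwarz, the $r$-th total derivative has norm $\lesssim d^{r/2}$.

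The affine map $u\mapsto(d\zeta_0,\dots,d\zeta_d)$ has linear part of norm $\lesssim d^{1+\alpha/2}$. Its composition with $H_d$ therefore has $C^k$ norm $\lesssim d^{k(\alpha+3)/2}$. With $\kappa=k(\alpha+3)/2+1$, the series
$$\Psi^\dagger(u)=\sum_{\substack{d\ge d_0\\ d\text{ dyadic}}}d^{-\kappa}H_d(d\zeta_0,\dots,d\zeta_d)\,e$$
converges in the $C^k$ norm.

**Step 2: (The error)** Given a PCA-Net, take the least dyadic $d\ge d_0$ with $2^{d/4}\ge\operatorname{size}(\psi)+1$. Then $d\lesssim\log(1+\operatorname{size}(\psi))$.

Condition on $|\zeta_1|,\dots,|\zeta_d|$ and on all $\zeta_j$ with $j\notin\{1,\dots,d\}$. The vector $x=(\operatorname{sgn}\zeta_j)_{j=1}^d$ remains uniform on $\{\pm1\}^d$, and $u$ is an affine function of $x$. On the event $1<d\zeta_0<2$, only the $d$-th term of the series is present, and
$$\Psi^\dagger(u)=s_d(x)\,y,\qquad y=d^{-\kappa}\eta(d\zeta_0)\prod_{j=1}^d\chi(d|\zeta_j|)\,e.$$
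The vector $y$ is fixed by the conditioning, and it vanishes off this event. Hence (1) gives
$$\mathbb E\|\Psi^\dagger(u)-\Psi(u)\|^2\ge\tfrac14\,\mathbb E\|y\|^2=\tfrac14\,d^{-2\kappa}\;\mathbb E[\eta(d\zeta_0)^2]\;\big(\mathbb E[\chi(d\zeta_1)^2]\big)^d.$$
The first expectation on the right is $\gtrsim1/d$. Since $\operatorname{Prob}[|\zeta_1|<1/d]\le1/d$, the last factor is at least $(1-1/d)^d\ge1/4$. The error is therefore $\gtrsim d^{-2\kappa-1}=d^{-k(\alpha+3)-3}$, as required. ∎

## Appendix C. Proof of Theorem 4

We combine the duality argument of Cybenko (1989), carried out directly on $\mathcal X$, with the standard excess risk estimate for PCA (see Reiß and Wahl, 2020). Write $\|\cdot\|_\mu$ for the norm of $L^2_\mu$, and put $\epsilon'=\sqrt\epsilon/3$.

**Step 1: (Density)** The maps $u\mapsto\sigma(\langle a,u\rangle+b)\,y$ lie in $L^2_\mu(\mathcal X;\mathcal Y)$. Suppose that $H$ is orthogonal to all of them. For fixed $y$, the finite signed measure $\nu=\langle H,y\rangle\mu$ satisfies
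$$\int\sigma(\langle a,u\rangle+b)\,d\nu(u)=0\qquad\text{for all }a,b.$$
Taking the right derivative in $b$ shows that $\nu$ vanishes on every set $\{\langle a,u\rangle+b\ge0\}$. Its one-dimensional marginals, and hence its Fourier transform, are then zero. So $\nu=0$, and by separability of $\mathcal Y$ we get $H=0$.

Consequently some finite sum $G$ of these maps satisfies $\|\Psi^\dagger-G\|_\mu\le\epsilon'$. Let $\Lambda\ge1$ be a Lipschitz constant of $G$.

**Step 2: (The network)** The map $\psi=\mathcal E_{\mathcal Y}\circ G\circ\mathcal D_{\mathcal X}$ is a network with one hidden layer. Its PCA-Net is $\Psi=P_{\mathcal Y}\circ G\circ P_{\mathcal X}$, where $P_{\mathcal X},P_{\mathcal Y}$ are the orthogonal projections given by empirical PCA. Hence
$$\|\Psi^\dagger-\Psi\|_\mu\le\|(I-P_{\mathcal Y})\Psi^\dagger\|_\mu+\epsilon'+\Lambda\,\|I-P_{\mathcal X}\|_\mu. \tag{3}$$

**Step 3: (The projections)** Let $\Sigma=\mathbb E[u\otimes u]$, and let $\Sigma_N$ be its empirical version. An orthogonal projection $P$ satisfies $\|I-P\|_\mu^2=\operatorname{tr}\Sigma-\operatorname{tr}(P\Sigma)$. Choose one of finite rank with $\|I-P\|_\mu<\epsilon'/\Lambda$, and let $d_{\mathcal X}$ be its rank. Since $P_{\mathcal X}$ maximizes $\operatorname{tr}(\,\cdot\,\Sigma_N)$ among orthogonal projections of that rank,
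$$\|I-P_{\mathcal X}\|_\mu^2-\|I-P\|_\mu^2\le\operatorname{tr}\big((P-P_{\mathcal X})(\Sigma-\Sigma_N)\big)\le2\sqrt{d_{\mathcal X}}\,\|\Sigma-\Sigma_N\|_{HS}.$$
By the strong law of large numbers, averages of integrable i.i.d. variables in a separable Hilbert space converge almost surely to their mean. This applies in the Hilbert–Schmidt norm, because $\mathbb E\|u\otimes u\|_{HS}=\mathbb E\|u\|^2<\infty$.

For large $N$, the last term in (3) is thus at most $\epsilon'$ with probability at least $1-\delta/2$. The same argument, applied to the law of $\Psi^\dagger(u)$, selects $d_{\mathcal Y}$ and bounds the first term. With probability at least $1-\delta$, the right-hand side of (3) is at most $3\epsilon'=\sqrt\epsilon$. ∎
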